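# Tight and Average-Case Lower Bounds for Transforming Boolean Nearest Neighbor Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Čepek and Glišić proved that conditioning, forgetting, conjunction and disjunction can exponentially enlarge a Boolean Nearest Neighbor (BNN) representation. We determine how far these results extend when few variables are conditioned on, and when the output may err on a fraction of the Boolean cube.

Conditioning on $k$ variables, with $n$ variables remaining, multiplies the number of prototypes by at most $\sum_{i\le k}\binom ni$. We show that this factor is optimal up to $1+o(1)$ for $k=o(n/\log n)$, and up to $O(n^2)$ for all $k$. For inputs of polynomial size and error $n^{-c}$ with fixed $c>3$, the worst-case output size falls to $2^{\min\{k,\Theta(\sqrt{n\log n})\}}$, up to polynomial factors.

The other three transformations remain hard even with constant error. For every fixed $\gamma\in(0,1/4)$, a probabilistic construction gives two polynomial-size BNNs whose conjunction needs $2^{\Omega(n/\log^2 n)}$ prototypes to be approximated with error $1/4-\gamma$. The constant $0$ already achieves error about $1/4$. The same bound holds for disjunction, for forgetting, and for compiling a polynomial-size CNF.

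## 1 Introduction

A representation language for Boolean functions is judged by the size of its sentences and by the operations that can be performed on them efficiently. The Knowledge Compilation Map of Darwiche and Marquis [4] compares languages in these terms. Among its transformations are conditioning (**CD**), forgetting (**FO**), and conjunction and disjunction of two sentences (**∧BC**, **∨BC**). We study their cost in the following language, due to Hajnal, Liu and Turán. Let $\mathcal B=\{0,1\}$.

**Definition 1.1** ([7]). A *BNN representation* of $f:\mathcal B^n\to\mathcal B$ is a non-empty set $S\subseteq\mathcal B^n$ of *prototypes*, each labeled $1$ (positive) or $0$ (negative), such that for every $x$ all prototypes nearest to $x$ in Hamming distance have label $f(x)$. The least possible $|S|$ is denoted by $BNN(f)$.

Čepek and Glišić [3] placed **BNN** in the map and showed that it supports none of the four transformations above. Their lower bounds leave two ways in which the language might still be useful.

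The first is to condition on few variables. Their hard instance is the majority function with a constant fraction of its variables fixed, and they conjecture that fixing a single variable takes polynomial time. We confirm this and find the worst-case cost of fixing $k$ variables when $n$ remain. For $k=o(n/\log n)$, the number of prototypes grows by a factor asymptotic to the volume of a Hamming ball of radius $k$. For any unbounded $k\le n$, an input with $O(n)$ prototypes can force a superpolynomial output (Theorem 4.1 and Corollary 4.3).

The second is to allow errors. Every function shown in [3] to need a large BNN, other than parity, differs from a constant on only a $o(1)$ fraction of the cube. Those examples therefore say nothing about approximate transformations with constant error. We show that the transformations behave in two different ways under the uniform distribution:

- Conditioning a polynomial-size BNN with inverse polynomial error never needs more than $2^{O(\sqrt{n\log n})}$ prototypes. This is tight for error $n^{-c}$ with $c>3$ (Corollary 4.6).
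- Conjunction, disjunction and forgetting of polynomial-size BNNs can need $2^{\Omega(n/\log^2n)}$ prototypes for any fixed error below $1/4$ (Theorem 4.7 and Corollary 4.8). The hard instances are obtained by the probabilistic method.

DiCicco, Podolskii and Reichman [6] characterized the closure of polynomial-size BNNs under fixing and identifying variables, and gave CNFs whose exact BNN representations are exponential. They also showed that every CNF has a small representation with real prototypes. Our average-case bound, which concerns a CNF, must therefore use the fact that the prototypes are Boolean.

Anthony [1] expressed the BNN complexity of symmetric threshold functions as a covering number. Together with a random covering, his formula shows that fixing $k$ variables of majority costs at most $n2^{O(k)}$ prototypes. The optimal bound for conditioning thus needs a different example. We use one of his structural observations in constructing it.

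Lower bounds for approximation are known for OBDDs [2] and d-DNNFs [5]. Our notion of error is the one called weak approximation in [5]. Our hard CNF is built from a random monotone DNF in the style of Talagrand [11], with logarithmic width.

## 2 Definitions and Recent Results

We use the following notation.

- $d(x,y)$ is the Hamming distance, $d(x,S)=\min_{p\in S}d(x,p)$, $|x|$ is the weight of $x$, and $\bar x$ is its complement. An *edge* is a pair of vectors at distance $1$. Vectors are identified with subsets of coordinates.
- $V(n,k)=\sum_{i\le k}\binom ni$, and $\log$ has base $2$.
- $\mu$ is the uniform measure on the cube, and $\mu(f)$ is the measure of the set of models of $f$.
- If $f$ has $n+k$ variables and the term $T$ fixes the last $k$ of them, then $f|T$ is the resulting function of $n$ variables.
- $TH_n^t(x)=1$ if and only if $|x|\ge t$.

**Definition 2.1.** $BNN_\varepsilon(f)$ is the minimum of $BNN(h)$ over all functions $h$ with $\mu(f\ne h)\le\varepsilon$.

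**Definition 2.2.** A set $C\subseteq\mathcal B^n$ is *star-shaped with center* $p$ if, for every $x\in C$, it contains every shortest path from $x$ to $p$.

We need two classical inequalities.

**Theorem 2.3.**

(a) (Hoeffding [9].) If $X$ is a sum of at most $s$ independent uniform bits and $a>0$, then each of the events $X\ge \mathbb EX+a$ and $X\le\mathbb EX-a$ has probability at most $e^{-2a^2/s}$.

(b) (Harris [8], Kleitman [10].) If a subset $U$ of a Boolean cube is closed upwards and a subset $W$ is closed downwards, then $\mu(U\cap W)\le\mu(U)\mu(W)$.

The next two lemmas refine the shortest path argument of [6]; see also [1, Lemma 4.2].

**Lemma 2.4.** *A non-empty set $S$, labeled by the values of $f$, represents $f$ if and only if $d(x,S)=d(y,S)$ for every edge $xy$ with $f(x)\neq f(y)$.*

*Proof.* Let $S$ represent $f$, and let $xy$ be an edge with $d(y,S)>d(x,S)$. A prototype nearest to $x$ is then also nearest to $y$, so $f(x)=f(y)$.

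Conversely, $d(\cdot,S)$ decreases at every step of a shortest path from $x$ to any nearest $p\in S$. Under the stated condition $f$ is constant along this path, so $f(p)=f(x)$. ∎

**Lemma 2.5.** *The models of a function with $m$ prototypes can be partitioned into at most $m$ star-shaped sets.*

*Proof.* Order the prototypes and assign each vector to the first of its nearest prototypes. Suppose that $x$ is assigned to $p$ and that $y$ lies on a shortest path from $x$ to $p$. For any prototype $q$,
$$d(y,q)\ge d(x,q)-d(x,y)\ge d(x,p)-d(x,y)=d(y,p).$$
The second inequality is strict if $q$ precedes $p$. Hence $y$ is assigned to $p$ as well. The classes of the positive prototypes form the required partition. ∎

Lemma 2.4 has the following known consequences.

**Corollary 2.6** ([3, Corollary 2.10], [1, Proposition 4.1]). *Let $S$ represent $f$.*

(a) *If $f(y)\ne f(x)$ for all neighbors $y$ of $x$, then $x\in S$.*

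(b) *If $x\in S$ and $xy$ is an edge with $f(x)\ne f(y)$, then $y\in S$.*

Our constructions avoid ties by using parity.

**Observation 2.7.** *Let $S\subseteq\mathcal B^n$ be non-empty and let $\sigma$ be an integer. Labeling each $p\in S$ by $(|p|+\sigma)\bmod 2$ gives a BNN representation of the function $x\mapsto(|x|+d(x,S)+\sigma)\bmod 2$.*

*Proof.* We have $|p|\equiv|x|+d(x,p)\pmod 2$ for all $p$ and $x$. ∎

## 3 Succinctness

In this section we construct a small CNF on which no small BNN does noticeably better than the constant $0$. It is the conjunction of a decreasing function and an increasing function. We show that every large star-shaped set contains about as many non-models as models, or more.

Fix $0<\delta\le1/32$ and put
$$w=\lceil4\log n\rceil,\qquad M=\lceil2^w\ln2\rceil=O(n^4).$$
Given $w$-element sets $I_1,\dots,I_M\subseteq\{1,\dots,n\}$, define
$$u(x)=\bigvee_{j=1}^M\bigwedge_{i\in I_j}x_i,\qquad F(x)=\neg u(x)\wedge\neg u(\bar x).$$
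Thus $F$ is a CNF with $2M$ clauses.

Call a subcube of $\mathcal B^n$ *fair* if its dimension is at least $n/2$ and the average weight of its vectors is within $\delta n/(6w)$ of $n/2$.

**Lemma 3.1.** *For all sufficiently large $n$, the sets $I_j$ can be chosen so that*

(a) *in every fair subcube, at most a fraction $1/2+3\delta$ of the vectors satisfy $u(x)=0$;*

(b) $1/4-\delta\le\mu(F)\le1/4+4\delta$.

*Proof.* Choose the sets independently and uniformly. A random $w$-set lies in a given vector of weight $s$ with probability $\pi(s)=\binom sw/\binom nw$. We have $\pi(s)\le(s/n)^w$, and $\pi(s)\ge((s-w)/n)^w$ when $s\ge w$.

Call $x$ *regular* if $\bigl||x|-n/2\bigr|\le\delta n/(3w)$. For large $n$, a regular vector has weight at most $0.51n$ and satisfies
$$\pi(|x|)\ge2^{-w}(1-\delta/w)^w\ge(1-\delta)2^{-w}.$$

Let $t=\lceil n\log n\rceil$. Call a sequence $x^1,\dots,x^t$ *spread* if its members are regular and their pairwise distances are at least $n/5$. Two members of such a sequence share at most $(1.02n-0.2n)/2=0.41n$ ones. By the Bonferroni inequality, a random $w$-set lies in at least one member with probability at least
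$$t(1-\delta)2^{-w}-t^2\,0.41^w\ \ge\ t(1-2\delta)2^{-w}.$$
Here we used $t\cdot0.82^w\le t\,n^{-1.14}=o(1)$. Consequently, $u$ vanishes on a given spread sequence with probability at most
$$\exp\bigl(-Mt(1-2\delta)2^{-w}\bigr)\le2^{-(1-2\delta)t}\le(1/2+\delta)^t. \tag{1}$$

Fix a fair subcube $Q$. Let $Z$ be the fraction of sequences in $Q^t$ that are spread and on which $u$ vanishes. By (1), $\mathbb EZ\le(1/2+\delta)^t$.

Suppose that (a) fails for $Q$. By Theorem 2.3(a), the fraction of $Q$ that is not regular is at most $2e^{-\delta^2n/(18w^2)}$. Since $\dim Q\ge n/2$, the fraction of $Q$ at distance less than $n/5$ from a given vector of $Q$ is at most $e^{-n/200}$. Build a spread sequence of non-models of $u$ one member at a time. At each step, the fraction of $Q$ that is available is at least
$$1/2+3\delta-2e^{-\delta^2n/(18w^2)}-te^{-n/200}\ge1/2+2\delta.$$
Hence $Z\ge(1/2+2\delta)^t$. By Markov's inequality, (a) fails for $Q$ with probability at most $\bigl(\frac{1+2\delta}{1+4\delta}\bigr)^t$. There are $3^n$ subcubes and $t/n\to\infty$, so (a) holds with probability $1-o(1)$.

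All but a $o(1)$ fraction of the vectors $x$ satisfy $\bigl||x|-n/2\bigr|\le n^{2/3}$. For these, both $\pi(|x|)$ and $\pi(n-|x|)$ are at most $(1+o(1))2^{-w}$, so
$$\Pr[F(x)=1]=\bigl(1-\pi(|x|)-\pi(n-|x|)\bigr)^M\ge1/4-o(1).$$
Thus $\mathbb E\mu(F)\ge1/4-o(1)$. This remains true after conditioning on (a), so some choice satisfies both (a) and the lower bound in (b).

Finally, the whole cube is fair. Theorem 2.3(b) and (a) give $\mu(F)\le(1/2+3\delta)^2\le1/4+4\delta$. ∎

Fix such a choice, and put $\eta=2e^{-\delta^2n/(9w^2)}$.

**Lemma 3.2.** *Every star-shaped set $C$ satisfies*
$$\mu\bigl(C\cap F^{-1}(1)\bigr)\le(1/2+3\delta)\mu(C)+\eta .$$

*Proof.* Let $p$ be the center of $C$. Since $F(\bar x)=F(x)$, we may complement all vectors if necessary and assume that $|p|\ge n/2$. Partition the cube into subcubes $Q_z$ by assigning a value $z$ to the $n-|p|$ coordinates where $p$ is zero.

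Within $Q_z$, changing a zero to a one is a step towards $p$. Therefore $C\cap Q_z$ is closed upwards in $Q_z$. The non-models of $u$ are closed downwards, and they include the models of $F$. If $Q_z$ is fair, Theorem 2.3(b) and Lemma 3.1(a) give
$$|C\cap Q_z\cap F^{-1}(1)|\le(1/2+3\delta)\,|C\cap Q_z|.$$

The average weight in $Q_z$ is $|p|/2+|z|$. So $Q_z$ is fair unless $|z|$ differs from $(n-|p|)/2$ by more than $\delta n/(6w)$. As $z$ has at most $n/2$ coordinates, Theorem 2.3(a) bounds the total measure of the unfair subcubes $Q_z$ by $\eta$. Summing over $z$ proves the lemma. ∎

**Theorem 3.3.** *Fix $\gamma\in(0,1/4)$. For all sufficiently large $n$ there is a CNF $F$ with $n$ variables and $O(n^4)$ clauses such that $|\mu(F)-1/4|\le\gamma$ and*
$$BNN_{1/4-\gamma}(F)\ge2^{\Omega(n/\log^2n)}.$$
*The constant in the exponent depends only on $\gamma$.*

*Proof.* Take $\delta=\gamma/8$, and let $h$ have $m$ prototypes. Applying Lemma 3.2 to each class of the partition in Lemma 2.5 gives
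$$\mu(F\wedge h)\le(1/2+3\delta)\mu(h)+m\eta.$$
It follows that
$$\mu(F\ne h)=\mu(F)+\mu(h)-2\mu(F\wedge h)\ge1/4-7\delta-2m\eta.$$
If this error is at most $1/4-8\delta$, then $m\ge\delta/(2\eta)=(\delta/4)\,e^{\delta^2n/(9w^2)}$. ∎

Exchanging the labels of the prototypes negates a function, so the same lower bound holds for the DNF $\neg F$. The proof of Lemma 2.5 also works if a real constant is added to the distance from each prototype and ties are broken by a fixed order. The theorem therefore holds for that more general language too.

## 4 Transformations

We start with exact conditioning. The upper bound comes from replacing each prototype by a ball.

**Theorem 4.1.** *Let $f$ have $n+k$ variables and let $T$ fix $k$ of them. Then*
$$BNN(f|T)\le V(n,k)\,BNN(f).$$
*From a representation of $f$ with $m$ prototypes, one of $f|T$ with at most $mV(n,k)$ prototypes can be computed in time polynomial in the input size and $V(n,k)$.*

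*Proof.* Let $S$ represent $f$, and let $a\in\mathcal B^k$ be the assignment given by $T$. Put
$$D(x)=d((x,a),S)=\min_{(p,b)\in S}\bigl(d(x,p)+d(a,b)\bigr).$$
Let $S'$ be the union, over $(p,b)\in S$, of the balls in $\mathcal B^n$ with center $p$ and radius $k-d(a,b)$. Then $|S'|\le|S|V(n,k)$ and
$$d(x,S')=\max\{D(x)-k,\,0\}.$$
By Lemma 2.4 applied to $f$, the function $D$ takes equal values at the ends of every edge on which $f|T$ changes. So does $d(\cdot,S')$. By the other direction of Lemma 2.4, $S'$ represents $f|T$. Its labels are found by evaluating $f$. ∎

In particular, conditioning on a bounded number of variables takes polynomial time, as conjectured in [3].

For the lower bound, we arrange that conditioning creates one vector whose neighbors all have the opposite value. Corollary 2.6 forces this vector to be a prototype, and then forces a large connected set of further prototypes.

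**Theorem 4.2.** *Let $n=\ell+r$, where $2^{\ell-1}\ge n$, and let $1\le k<r$. There are a function $f$ of $n+k$ variables and a term $T$ fixing $k$ of them such that*
$$BNN(f)\le2^\ell+2n,\qquad BNN(f|T)\ge(2^\ell-r)\binom rk .$$

*Proof.* Write the vectors of $\mathcal B^n$ as $(c,z)$ with $c\in\mathcal B^\ell$ and $z\in\mathcal B^r$. Using a Gray code, choose a path $c_1,\dots,c_r$ of distinct vectors of $\mathcal B^\ell$ whose first coordinate is $0$. Call the other $2^\ell-r$ vectors of $\mathcal B^\ell$ *plain*. All vectors with first coordinate $1$ are plain. Hence the plain vectors induce a connected subgraph, and every $c_i$ has a plain neighbor.

Let $e_1,\dots,e_r$ be the unit vectors of $\mathcal B^r$, and put
$$S_0=\{(c,0^r):c\in\mathcal B^\ell\}\cup\{(c_i,e_i):1\le i\le r\}.$$
Directly from the definition,
$$d((c,z),S_0)=\begin{cases}|z|-1&\text{if }c=c_i\text{ and }z_i=1\text{ for some }i,\\|z|&\text{otherwise.}\end{cases}\tag{2}$$
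Choose $v=(c^*,z^*)$ with $c^*$ plain and $|z^*|=k+1$. Let $S_1$ consist of $v$ and its $n$ neighbors.

Define $f$ by the prototypes
$$\bigl(S_0\times\{0^k\}\bigr)\cup\bigl(S_1\times\{1^k\}\bigr),$$
each labeled by the parity of its weight. There are $2^\ell+r+n+1\le2^\ell+2n$ of them. Let $T$ set the last $k$ variables to zero, and let $g=f|T$. By Observation 2.7,
$$g(x)\equiv|x|+D(x)\pmod2,\qquad\text{where }D(x)=\min\{d(x,S_0),\ k+d(x,S_1)\}.$$

Consider $L=\{x:D(x)=k\}$. The value of $g$ changes on every edge inside $L$. The set $L$ contains every vector at distance $k$ from $S_0$. It also contains $S_1$, because $d(v,S_0)=k+1$. By Corollary 2.6(a), $v$ belongs to every representation of $g$. By Corollary 2.6(b), so does the entire component of $v$ in the subgraph induced by $L$.

We show that this component contains
$$W=\{(c,z):c\text{ is plain},\ |z|=k\}.$$
By (2), $W\subseteq L$. The vector $v$ has a neighbor in $W$, and the members of $W$ with the same $z$ are connected within $W$.

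Now suppose that $|z|=k$, $z_i=0$ and $z_{i+1}=1$, and put $z'=z+e_i-e_{i+1}$. By (2), the path
$$(c_i,z),\quad(c_i,z+e_i),\quad(c_{i+1},z+e_i),\quad(c_{i+1},z')$$
lies in $L$. Its first vector has a neighbor in $W$ with second part $z$, and its last vector has a neighbor in $W$ with second part $z'$. Exchanges of adjacent coordinates connect all vectors of weight $k$. Thus all of $W$ lies in the component of $v$, and $BNN(g)\ge|W|$. ∎

**Corollary 4.3.**

(a) *For all sufficiently large $n$ and every $k\ge1$, some function $f$ of $n+k$ variables and some term $T$ fixing $k$ of them satisfy*
$$BNN(f)\le6n,\qquad BNN(f|T)\ge V(n,k)/(2n).$$

(b) *If $1\le k=o(n/\log n)$, the maximum of $BNN(f|T)/BNN(f)$ over functions $f$ of $n+k$ variables and terms $T$ fixing $k$ of them is $(1-o(1))V(n,k)$.*

*Proof.* For (a), apply Theorem 4.2 with $\ell=\lceil\log n\rceil+1$ and $k'=\min\{k,\lfloor r/2\rfloor\}$. Append $k-k'$ zeros to every prototype, and let $T$ also fix these dummy variables. The bound follows from $2^\ell-r\ge2^{\ell-1}$ and
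$$V(n,k)\le2^\ell V(r,k)\le2^\ell n\binom r{k'}.$$

For (b), take $\ell=\lceil2\log n\rceil$. Then $(2^\ell-r)/(2^\ell+2n)\to1$. A random $k$-set avoids $\ell$ given coordinates with probability at least $1-k\ell/n$, so
$$\binom rk\ge(1-k\ell/n)\binom nk=(1-o(1))V(n,k).$$
Theorem 4.1 gives the matching upper bound. ∎

Next we allow errors in conditioning. A random sample of each ball then suffices.

**Theorem 4.4.** *Let $f$ have $n+k$ variables and $m$ prototypes, let $T$ fix $k$ variables, and let $0<\varepsilon<1$. Put*
$$\lambda=\Bigl\lceil\sqrt{2n\ln(3m/\varepsilon)}\Bigr\rceil,\qquad K=\min\{k+1,\lambda\}.$$
*If $\lambda\le n/6$, then $BNN_\varepsilon(f|T)\le ms$, where*
$$s=\left\lceil\Bigl(\frac{2n}{n-3\lambda}\Bigr)^K\ln\frac3\varepsilon\right\rceil.$$

*Proof.* Let $g=f|T$, let $a$ be the assignment given by $T$, and let the prototypes of $f$ be $(p^j,b^j)$ with labels $\tau_j$. Choose $\theta_j\in\{d(a,b^j),\,d(a,b^j)+1\}$ so that $|p^j|+\theta_j\equiv\tau_j\pmod2$. Put
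$$D_j(x)=d(x,p^j)+\theta_j,\qquad D(x)=\min_jD_j(x).$$
Note that $D_j(x)\equiv|x|+\tau_j\pmod2$. We claim that
$$g(x)\equiv|x|+D(x)\pmod2.\tag{3}$$
Indeed, let prototype $j$ be nearest to $(x,a)$, and let $\tau_i\ne\tau_j$. Prototype $i$ is farther from $(x,a)$ by at least one, so $D_i(x)\ge D_j(x)$. The two values have different parities, so the inequality is strict. Hence the minimum is attained only at indices with label $g(x)$, which proves (3).

Renumber so that $\theta_1$ is the least of the $\theta_j$, and let $J=\{j:\theta_j\le\theta_1+K\}$. For each $j\in J$, draw $s$ independent uniform vectors at distance exactly $\rho_j=\theta_1+K-\theta_j$ from $p^j$. Let $S'$ be the set of all these vectors. By Observation 2.7, a suitable labeling of $S'$ represents
$$h(x)=\bigl(|x|+d(x,S')+\theta_1+K\bigr)\bmod2.$$

The triangle inequality gives $d(x,S')\ge D(x)-\theta_1-K$. For each $x$, fix an index $j(x)$ attaining $D(x)$. Equality holds if $j(x)\in J$ and some sample for $j(x)$ lies on a shortest path from $p^{j(x)}$ to $x$. In that case $h(x)=g(x)$ by (3). For uniform $x$, we bound the probability that this fails using three events.

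1. The index $j(x)$ is not in $J$. This is impossible if $K=k+1$. Otherwise it implies $d(x,p^1)-d(x,p^j)>\lambda$ for some $j$. By Theorem 2.3(a), its probability is at most $me^{-\lambda^2/(2n)}\le\varepsilon/3$.
2. We have $d(x,p^j)<(n-\lambda)/2$ for some $j$. The same bound applies.
3. Neither of the above happens, but no sample for $j=j(x)$ lies on a shortest path. Each sample lies on one with probability at least
$$\left(\frac{d(x,p^j)-\rho_j}{n}\right)^{\rho_j}\ge\left(\frac{n-3\lambda}{2n}\right)^K.$$
All $s$ samples fail with probability at most $\varepsilon/3$.

The expected error is at most $\varepsilon$, so some choice of $S'$ has error at most $\varepsilon$. ∎

The matching lower bound adapts the threshold argument of Hajnal, Liu and Turán [7] so that it tolerates errors.

**Proposition 4.5.** *Let $1\le k<n$ with $n+k$ odd, and put $t=(n+k+1)/2$. If $\varepsilon\le e^{-k^2/n}/(4n^3)$, then*
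$$BNN_\varepsilon(TH_n^t)\ge2^{k-1}e^{-k^2/n}.$$

*Proof.* Let $Y$ be the set of vectors of weight $t-1$. With $H$ denoting binary entropy, the standard estimates $\binom nj\ge2^{nH(j/n)}/(n+1)$ and $(1-H(1/2+\beta))\ln2\le4\beta^2$ give
$$|Y|\ge2^ne^{-k^2/n}/(n+1).$$
Let $S$ represent a function $h$ with error at most $\varepsilon$. Then $h$ errs on at most $|Y|/(2n^2)$ vectors. Since $V(n,2)\le n^2$, at least half of the vectors $y\in Y$ have no error within distance two.

Take such a $y$ and a neighbor $x$ of weight $t$. The value of $h$ changes on every edge going down from $x$. By Lemma 2.4, none of these edges leads closer to $S$. Hence every prototype nearest to $x$ contains $x$, and $d(x,S)\le n-t$.

Symmetrically, a prototype $q$ nearest to $y$ is contained in $y$. Lemma 2.4 also gives $d(y,S)=d(x,S)$, so
$$|q|\ge(t-1)-(n-t)=k.$$
A vector of weight at least $k$ is contained in at most a fraction $((t-1)/n)^k$ of the members of $Y$. Therefore
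$$|S|\ge\frac12\Bigl(\frac{2n}{n+k}\Bigr)^k\ge2^{k-1}e^{-k^2/n}.\qquad∎$$

**Corollary 4.6.** *Fix $c>3$ and let $\varepsilon=n^{-c}$. If $f$ has $n+k$ variables and $n^{O(1)}$ prototypes, and $T$ fixes $k$ variables, then*
$$BNN_\varepsilon(f|T)\le2^{\min\{k,\,O(\sqrt{n\log n})\}}\,n^{O(1)}.$$
*For every $k$, some such $f$ with two prototypes and some such $T$ satisfy*
$$BNN_\varepsilon(f|T)\ge2^{\min\{k,\,\Omega(\sqrt{n\log n})\}}\,n^{-O(1)}.$$

*Proof.* In Theorem 4.4 we have $\lambda=O(\sqrt{n\log n})$. The upper bound follows from $(1-3\lambda/n)^{-K}\le e^{6\lambda^2/n}=n^{O(1)}$.

For the lower bound, let $k'$ be the largest integer with $n+k'$ odd and
$$k'\le\min\Bigl\{k,\sqrt{(c-3)\,n\ln n/2}\Bigr\}.$$
If $k'<1$ the claim is trivial. Otherwise, majority on $n+k'$ variables is represented by the all-zero and all-one vectors. Setting $k'$ of its variables to zero gives the function of Proposition 4.5, whose hypothesis holds for large $n$. Add $k-k'$ dummy variables as before. ∎

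Thus, for polynomial-size inputs, the output of exact conditioning is guaranteed to have polynomial size precisely when $k=O(1)$. With error $n^{-c}$, $c>3$, this is so precisely when $k=O(\log n)$.

We now turn to the transformations that stay hard with constant error.

**Theorem 4.7.** *Fix $\gamma\in(0,1/4)$. For all sufficiently large $n$ there are functions $f,g$ of $n$ variables, each with $O(n^4\log n)$ prototypes, such that $|\mu(f\wedge g)-1/4|\le\gamma$ and*
$$BNN_{1/4-\gamma}(f\wedge g)\ge2^{\Omega(n/\log^2n)}.$$

*Proof.* Take $F(x)=\neg u(x)\wedge\neg u(\bar x)$ from the proof of Theorem 3.3, with $\gamma/2$ in place of $\gamma$. We approximate $\neg u$ by prototypes on two adjacent levels, as in the representation of disjointness in [6].

Let the negative prototypes be $I_1,\dots,I_M$. Let the positive prototypes be $\lceil2^w\ln n\rceil$ independent uniform vectors of weight $w-1$. By Observation 2.7, these represent a function $f$.

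For large $n$, a vector $x$ with $|x|\ge n/2-n^{2/3}$ contains a random $(w-1)$-set with probability at least $2^{-w}$. It therefore contains no positive prototype with probability at most $1/n$. Fix the positive prototypes so that all but a $o(1)$ fraction of the cube contains one of them.

If $x$ contains a positive prototype, its distance from the positive prototypes is $|x|-w+1$. Its distance from $I_j$ is $|x|-w$ if $I_j\subseteq x$, and at least $|x|-w+2$ otherwise. So $f(x)=\neg u(x)$ for every such $x$.

Let $g(x)=f(\bar x)$, which is represented by the complemented prototypes. Then $\mu(f\wedge g\ne F)=o(1)$, which is at most $\gamma/2$ for large $n$. A function within $1/4-\gamma$ of $f\wedge g$ is within $1/4-\gamma/2$ of $F$, and Theorem 3.3 applies. ∎

The error $1/4$ is optimal for this example, because the constant $0$ errs only on the models of $f\wedge g$. No example can raise it above $1/3$. The three functions $0$, $f$ and $g$ differ from $f\wedge g$ on pairwise disjoint sets, so one of them has error at most $1/3$.

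**Corollary 4.8.** *Fix $\gamma\in(0,1/4)$. The lower bound of Theorem 4.7 also holds for*

(a) *the disjunction of two functions of $n$ variables with $O(n^4\log n)$ prototypes;*

(b) *the result of forgetting $n+2$ variables in a function of $2n+2$ variables with $O(n^4\log n)$ prototypes.*

*Proof.* For (a), take $\neg f\vee\neg g=\neg(f\wedge g)$. Negation changes neither $BNN$ nor $BNN_\varepsilon$.

For (b), append $0^{n+2}$ to the prototypes of $\neg f$ and $1^{n+2}$ to those of $\neg g$. The positive prototypes now have weight $w$ or $2n+2-w$, and the negative ones have weight $w-1$ or $2n+3-w$. By Observation 2.7, their union represents a function $\varphi(x,y)$.

When $y=0^{n+2}$, every prototype of the first family is closer than every prototype of the second. Hence $\varphi(x,0^{n+2})=\neg f(x)$, and similarly $\varphi(x,1^{n+2})=\neg g(x)$.

Conversely, suppose that $\varphi(x,y)=1$. A prototype nearest to $(x,y)$ is positive, and its first $n$ coordinates are nearest to $x$ within its own family. So $\neg f(x)\vee\neg g(x)$ holds. Thus $\exists y.\varphi=\neg f\vee\neg g$, and (a) applies. ∎

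Table 1 collects the results of this section.

| Transformation | Error | Worst-case output size |
|---|---|---|
| **CD** on $k$ variables | $0$ | $V(n,k)$, up to polynomial factors |
| **CD** on $k$ variables | $n^{-c}$, fixed $c>3$ | $2^{\min\{k,\Theta(\sqrt{n\log n})\}}$, up to polynomial factors |
| **∧BC**, **∨BC**, **FO** | fixed, below $1/4$ | at least $2^{\Omega(n/\log^2n)}$ |

*Table 1: Number of prototypes needed when the inputs have polynomially many prototypes and the output has $n$ variables. Error is measured under the uniform distribution.*

## 5 Conclusions

The lower bounds of [3] can be strengthened in different ways for different transformations. Exact conditioning can cause superpolynomial growth as soon as the number of fixed variables is unbounded, and its worst-case cost is the volume of a Hamming ball up to polynomial factors. Allowing inverse polynomial error reduces this cost considerably. For conjunction, disjunction and forgetting, a BNN with $2^{o(n/\log^2n)}$ prototypes may be unable to improve on a constant function by any fixed margin.

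Several questions remain. We do not know whether the exponent in Theorem 4.7 can be made linear, whether its error can be raised from $1/4$ to $1/3$, or whether an explicit pair of functions attains it. We also do not know whether conditioning with constant error can require superpolynomial size. Singleton forgetting, the other transformation in the conjecture of [3], is not treated here.
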